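# A Short Proof of the Curse of Depth Bound for Pre-LN Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the main theorem of Sun et al. (2025), which bounds the Jacobian of a Pre-LN Transformer by the variances of its hidden states. Instead of estimating the spectral norm of every block, we follow a single tangent vector. Each residual branch ends in a centered random matrix, so the first-order term vanishes, and the squared length of the vector becomes a supermartingale after division by an explicit product. This gives the product bound and the exponential-variance case at once. The same argument, applied to the inverse variance, gives the $O(L)$ bound for linear variance, where the original derivation has an error. We prove this last bound for the networks treated in that derivation, which are wide, have small weights, and use a linear or ReLU activation. We also show that it is false for general activations.

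## 1 Introduction

Deep layers of Large Language Models can often be removed at little cost. Sun et al. (2025) call this *the Curse of Depth* and attribute it to Pre-Layer Normalization (Pre-LN): as the hidden variance grows, the derivative of each block approaches the identity.

**The Theorem.** Their Theorem 3.3 concerns a network of depth $L$ with centered Gaussian weights and hidden variances $\sigma_{x_\ell}^2$. It makes four claims:

1. The Jacobian factors over the layers.
2. Its norm is at most $\prod_{\ell<L}(1+A/\sigma_{x_\ell}+B/\sigma_{x_\ell}^2)$.
3. Its norm is bounded and converges when $\sigma_{x_\ell}^2\sim e^\ell$.
4. Its norm is $O(L)$ when $\sigma_{x_\ell}^2\sim\ell$.

**The Original Route.** The published proof combines spectral estimates for Gaussian matrices, an imported bound on the attention Jacobian, and series expansions of infinite products. It also uses a variance lemma, based on a uniform-attention approximation, to identify the variances before and after attention.

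**A Gap in the Fourth Claim.** When $\sigma_{x_\ell}^2=\ell$, that proof sums $A/\ell$, although $A/\sigma_{x_\ell}=A/\sqrt\ell$. The product is in fact $\exp(\Theta(\sqrt L))$, and even the terms $A/\ell$ would give $L^A$. The fourth claim therefore needs a different argument.

**One Argument for Both Regimes.** We use one lemma about a single sub-layer and the textbook theorem on nonnegative supermartingales. No random matrix theory, series expansion, or approximation is needed, and no lemma of Sun et al. is used. Section 3 shows that the fourth claim cannot hold without some restriction on the network. It also shows that, if the simplifications of the original proof are granted, the first three claims take only a few deterministic lines.

## 2 Analysis of the Jacobian

**Preliminaries.** The state $x_\ell\in\mathbb R^d$ of a token evolves by

$$x'_\ell=x_\ell+\mathrm{Attn}(\mathrm{LN}(x_\ell)),\qquad y_\ell=x_{\ell+1}=x'_\ell+\mathrm{FFN}(\mathrm{LN}(x'_\ell)).$$

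Here $\mathrm{FFN}(u)=W_2\mathcal F(W_1u)$ has hidden width $d_{\rm ffn}$. Attention has $h$ heads of width $d_{\rm head}=d/h$:

$$\mathrm{Attn}(u)=W_O\,\mathrm{concat}_{i\le h}(W_{Vi}Xp_i),\qquad p_i=\mathrm{softmax}\big(X^\top W_{Ki}^\top W_{Qi}u/\sqrt{d_{\rm head}}\big).$$

The last column of $X\in\mathbb R^{d\times s}$ is $u$. The other columns are the normalized states of earlier tokens, which do not depend on $x_1$. We write $J_L=\partial x_L/\partial x_1$ for the Jacobian through $L-1$ blocks, denoted $\partial y_L/\partial x_1$ by Sun et al.

Let $P$ be the centering projection for LayerNorm, or $P=I$ for RMSNorm, and let $m\ge d-1$ be its rank. The variance used by the normalization is $\sigma_x^2=|Px|^2/d$. With $u=\mathrm{LN}(x)=Px/\sigma_x$, we have

$$|u|^2=d,\qquad D\mathrm{LN}(x)=\sigma_x^{-1}\big(P-uu^\top/d\big).\tag{1}$$

The matrix in parentheses is an orthogonal projection whose range is orthogonal to $u$.

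The notation $U_L\lesssim V_L$ means that $\sup_L U_L/V_L<\infty$ almost surely. Equivalently, for every $\delta>0$, some deterministic constant bounds all these ratios with probability at least $1-\delta$.

### 2.1 Pre-LN Transformers with Gaussian Weights

**Assumption 2.1.** All weight entries are independent $N(0,w)$ variables, with $w>0$ and $d\ge7$. The input tokens are fixed and have nonzero variance. The activation $\mathcal F$ is Lipschitz, is $C^1$ outside a finite set, and is not identically zero.

Random inputs independent of the weights are covered by conditioning. Unlike Sun et al., we assume nothing about the distribution of the hidden states. With $\xi\sim N(0,dw)$, define

$$a=(dw)^2\Big(\frac1s+3\sqrt s\,dw\Big)^2,\qquad b=d_{\rm ffn}\,d\,w^2\,\mathbb E\mathcal F'(\xi)^2,\qquad c=d_{\rm ffn}\,w\,\mathbb E\mathcal F(\xi)^2,\qquad \theta=1-\frac5d.$$

Both sub-layers have the form $x^+=x+Wg(\mathrm{LN}(x))$, where $W\in\{W_O,W_2\}$ is independent of $x$ and $g$.

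**Lemma 2.2.** *Condition on the weights of all earlier sub-layers, and put $r=\sigma_x^{-2}$ and $T=w|g(\mathrm{LN}(x))|^2$. For every vector $v$,*

$$\mathbb E\Big|\frac{\partial x^+}{\partial x}v\Big|^2\le\begin{cases}(1+ar)|v|^2&\text{for attention,}\\(1+br)|v|^2&\text{for the FFN.}\end{cases}\tag{2}$$

*For both sub-layers,*

$$\mathbb E\sigma_{x^+}^2=\sigma_x^2+\frac md\,\mathbb ET,\qquad \mathbb E\sigma_{x^+}^{-2}\le r\,\mathbb E\frac1{1+\theta rT}\le r.\tag{3}$$

*For attention, $\mathbb ET\le(dw)^2$. For the FFN, $T$ has a fixed law with mean $c$ and finite variance.*

The gain in (2) is of order $\sigma_x^{-2}$, whereas the triangle inequality gives only $\sigma_x^{-1}$. This is why one argument handles both growth regimes.

**Theorem 2.3.** *Under Assumption 2.1, let $B=(a+b)/2$.*

**(i)** *Almost surely, with later layers on the left,*

$$J_L=\prod_{\ell=1}^{L-1}\Big(\frac{\partial y_\ell}{\partial x'_\ell}\cdot\frac{\partial x'_\ell}{\partial x_\ell}\Big).$$

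**(ii)** *Let $0<\delta<1$ and $A=(2\sqrt d/\delta)(\sigma_{x_1}+B/\sigma_{x_1})$. With probability at least $1-\delta$, for all $L\ge2$ simultaneously,*

$$\|J_L\|_2\le\frac{2\sqrt d}{\delta}\prod_{\ell=1}^{L-1}\Big(1+\frac B{\sigma_{x_\ell}^2}\Big)\le\prod_{\ell=1}^{L-1}\Big(1+\frac A{\sigma_{x_\ell}}+\frac B{\sigma_{x_\ell}^2}\Big).\tag{4}$$

**(iii)** *Almost surely on the event $\sum_\ell\sigma_{x_\ell}^{-2}<\infty$, the norm $\|J_L\|_2$ is bounded and converges. If $\sigma_{x_\ell}^2\ge\eta e^\ell$ for all $\ell$, with $\eta>0$, then (4) gives $\|J_L\|_2\le M:=(2\sqrt d/\delta)e^{B/\eta}$.*

**(iv)** *We have $\mathbb E\sigma_{x_\ell}^2=\Theta(\ell)$, and $\|J_L\|_2\lesssim L^\gamma$ for every $\gamma>B/(\theta c)$. In particular, $\|J_L\|_2=O(L)$ almost surely if*

$$\mathcal F\text{ is ReLU or the identity},\qquad d_{\rm ffn}\ge d>50,\qquad s\ge2,\qquad \sqrt s\,dw\le\tfrac1{25}.\tag{5}$$

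The lemma and the theorem are proved in Appendices A.1 and A.2. The failure probability in (ii) reflects the fact that Gaussian weights are unbounded. Since (iv) holds almost surely, it applies whether "$\sigma_{x_\ell}^2\sim\ell$" refers to the mean or to the realized variances.

**The Conditions in (iv).** Condition (5) makes the conventions of the original proof quantitative. That proof uses a linear FFN for the Jacobian and ReLU for the variance. It sets $d_{\rm ffn}=d$, approximates at large width and context length, and takes the weights to be sufficiently small. Its printed constant $A$ is at least $2d^{3/2}\sqrt s\,dw$, so its last step, $L^A=O(L)$, would require much smaller weights than (5) does.

**The Exponential Regime.** The proof of (iv) shows that $\sigma_{x_L}^2\lesssim L^{1+\epsilon}$, so exponential growth needs a source other than the Gaussian weights. Deterministic biases $\beta_\ell$ added to the FFN outputs can supply it. The proofs of (i)–(iii) hold unchanged with arbitrary such biases, as long as LN remains defined, because they use (3) only for attention.

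## 3 Ablation of the Hypotheses

**Removing the Randomness.** The original proof replaces the weight norms by constants independent of $\ell$ and sets $\sigma_{x'_\ell}=\sigma_{x_\ell}$. With these simplifications, the first three claims need no probability.

Indeed, attention is smooth, and its normalized inputs and its weights range over a compact set, so its derivative has norm at most some $\alpha$. The FFN has some Lipschitz constant $\beta$. Wherever the derivatives exist, the chain rule and (1) give

$$\|J_L\|_2\le\prod_{\ell<L}\Big(1+\frac\alpha{\sigma_{x_\ell}}\Big)\Big(1+\frac\beta{\sigma_{x_\ell}}\Big)\le\exp\Big((\alpha+\beta)\sum_{\ell<L}\sigma_{x_\ell}^{-1}\Big).$$

This is the product bound with $A=\alpha+\beta$ and $B=\alpha\beta$, uniformly over inputs. Under exponential growth the right side is at most some $M$. The increments $\|J_{\ell+1}-J_\ell\|_2\le M(A/\sigma_{x_\ell}+B/\sigma_{x_\ell}^2)$ are then summable, so $J_L$ converges.

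**Removing the Restriction on the Activation.** The statement of Sun et al. does not restrict $\mathcal F$. In that generality its fourth claim is false, however small the weights are.

**Theorem 3.1.** *Fix the dimensions, $w$, and any $K>0$. Under Assumption 2.1 with $\mathcal F(t)=\sin(\omega t)$ and $\omega$ sufficiently large, $\mathbb E\sigma_{x_\ell}^2=\Theta(\ell)$ but $\|J_L\|_2\gtrsim L^K$.*

The proof is in Appendix A.3 and is not needed for Theorem 2.3.

## 4 Related Work

**Norm Bounds for Pre-LN Blocks.** The closest earlier work is Takase et al. (2023), whose sub-layer estimates underlie the proof of Sun et al. (2025). The derivative in (1) appears in Xiong et al. (2020). Emadi (2026) and Shu et al. (2026) obtain Lipschitz bounds from the boundedness of normalized inputs. The deterministic argument in Section 3 condenses this line of work. Emadi also computes exactly the $\ell_\infty\to\ell_1$ norm of the softmax derivative, of which we need only the bound $1$.

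**Signal Propagation at Initialization.** Power-law Jacobian growth is known in mean-field theory, for residual networks with LayerNorm (Doshi et al., 2023) and for Pre-LN Transformers with uniform attention (Alekseev, 2026). Part (iv) is an almost-sure, finite-width counterpart of the upper bound in those predictions.

**Martingale Methods.** Cancelling the cross term against an independent output matrix is an established idea. Marion et al. (2025) use it for finite-width ResNets with deterministic branch scaling, under assumptions that exclude attention. Here the scaling $1/\sigma_{x_\ell}$ is random, and we control it by a second supermartingale. The inverse-moment calculation behind this step is classical in Stein estimation (see James and Stein, 1961).

## 5 Conclusion

The Curse of Depth bound follows from two one-step estimates, one for a tangent vector and one for the inverse variance. They give the product bound and the exponential case directly. They also establish the linear bound for the networks originally analyzed, although that bound does not extend to all activations.

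## A Proofs of the Theorems

We use the convergence theorem and maximal inequality for nonnegative supermartingales (Ville, 1939; Durrett, 2019, Chapter 4) in the following form.

**Product rule.** *Let $Y_k\ge0$ and $q_k>0$ be adapted to a filtration $(\mathcal G_k)$, with $0<\mathbb EY_1<\infty$ and $\mathbb E[Y_{k+1}\mid\mathcal G_k]\le q_kY_k$. Then $Y_k/\prod_{j<k}q_j$ is a nonnegative supermartingale. It converges almost surely to a finite limit, and with probability at least $1-\delta$ it never exceeds $\mathbb EY_1/\delta$.*

Our filtrations reveal the weights in the order of the sub-layers.

### A.1 Proof of Lemma 2.2

**Tangent vector.** Put $u=\mathrm{LN}(x)$ and $e=D\mathrm{LN}(x)v$. By (1), $e\perp u$ and $|e|^2\le r|v|^2$. Since $W$ is centered and independent of $g$,

$$\mathbb E|v+WDg(u)e|^2=|v|^2+dw\,\mathbb E|Dg(u)e|^2.$$

For the FFN, $Dg(u)e=\mathcal F'(W_1u)\odot W_1e$. The two factors are independent because $e\perp u$, so the last term equals $b|e|^2$.

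For one attention head, write $p=\mathrm{softmax}(z)$, with $z=X^\top Hu$ and $H=W_K^\top W_Q/\sqrt{d_{\rm head}}$. Let a dot denote the derivative in the direction $e$. The entries of $H$ are centered and uncorrelated with variance $w^2$, and $\dot z_j=X_j^\top He+\mathbf 1_{j=s}\,e^\top Hu$. Hence

$$(\mathbb E|z|^2)^{1/2}=\sqrt s\,dw,\qquad(\mathbb E|\dot z|^2)^{1/2}\le2\sqrt{sd}\,w|e|.$$

Since $\dot p_j=p_j(\dot z_j-\sum_kp_k\dot z_k)$, Cauchy–Schwarz gives $\|\dot p\|_1\le|\dot z|$. Integrating the same softmax bound from $0$ to $z$ gives $p_s\le1/s+|z|$. The derivative of $Xp$ therefore satisfies

$$|p_se+X\dot p|\le(1/s+|z|)|e|+\sqrt d\,|\dot z|,$$

and its root mean square is at most $(1/s+3\sqrt s\,dw)|e|$. The independent value matrices of the $h$ heads multiply the mean square by $hd_{\rm head}w=dw$. This proves (2).

**Variance.** Given $g$, the vector $Px^+$ is distributed as $Px+\sqrt T Z$, where $Z$ is standard Gaussian in the range of $P$. This gives the equality in (3). For attention, $|Xp|^2\le d$ gives $\mathbb ET\le(dw)^2$. For the FFN, the entries of $W_1u$ are independent copies of $\xi$, which gives the statement about $T$.

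Because $m-4\ge\theta d$, the inequality in (3) follows from

$$\mathbb E|y+tZ|^{-2}\le\frac1{|y|^2+(k-4)t^2}\qquad(y\ne0,\ Z\sim N(0,I_k),\ k\ge5).\tag{6}$$

To prove (6), we may scale to $t=1$, the case $t=0$ being trivial. The noncentral chi-square variable $|y+Z|^2$ is $\chi^2_{k+2N}$ with $N\sim\mathrm{Poisson}(|y|^2/2)$, so its inverse has mean $\mu=\mathbb E(k-2+2N)^{-1}$. Shifting the Poisson index gives

$$|y|^2\mu=\mathbb E\frac{2N}{k-4+2N}=1-\mathbb E\frac{k-4}{k-4+2N}\le1-(k-4)\mu.\qquad\blacksquare$$

### A.2 Proof of Theorem 2.3

Write $r_\ell=\sigma_{x_\ell}^{-2}$ and $r'_\ell=\sigma_{x'_\ell}^{-2}$, and set

$$\Pi_L(t)=\prod_{\ell<L}(1+tr_\ell),\qquad\Pi'_L(t)=\prod_{\ell<L}(1+tr'_\ell),\qquad S_L=\sum_{\ell<L}r'_\ell.$$

**(i)** Almost surely no state has zero variance and no preactivation hits an exceptional point of $\mathcal F$. The chain rule applies.

**(ii)** By (2), and by $\mathbb E[r'_\ell\mid\text{past}]\le r_\ell$ from (3), both

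$$\frac{|J_Lv|^2}{\Pi_L(a)\Pi'_L(b)}\qquad\text{and}\qquad\frac{\Pi'_L(b)}{\Pi_L(b)}\tag{7}$$

are nonnegative supermartingales. Sum the first over an orthonormal basis, and apply the maximal inequality to this sum and to the second ratio, each with $\delta/2$. With probability at least $1-\delta$, for all $L$,

$$\|J_L\|_2^2\le\|J_L\|_F^2\le\frac{4d}{\delta^2}\Pi_L(a)\Pi_L(b)\le\frac{4d}{\delta^2}\Pi_L(B)^2,$$

where the last step is the AM–GM inequality. The choice of $A$ absorbs $2\sqrt d/\delta$ into the factor $\ell=1$, proving (4).

**(iii)** The value of $M$ follows from $\Pi_L(t)\le\exp(t\sum_\ell r_\ell)$. If $\sum_\ell r_\ell<\infty$, the increasing products $\Pi_L(a)$ and $\Pi'_L(b)\lesssim\Pi_L(b)$ converge. By (7), $|J_Lv|^2$ then converges for each basis vector $v$ and each sum of two basis vectors. By polarization $J_L^\top J_L$ converges, and so does $\|J_L\|_2$.

**(iv)** The equality in (3) gives $\mathbb E\sigma_{x_\ell}^2=\Theta(\ell)$. We compare both the Jacobian and the variance with $S_L$.

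*The Jacobian.* Since $\mathbb E[r_{\ell+1}\mid\text{past}]\le r'_\ell$, the product rule gives $\Pi_{L+1}(B)\lesssim\Pi'_L(B)$. Together with (ii), this yields

$$\|J_L\|_2\lesssim\Pi'_L(B)\le e^{BS_L}.\tag{8}$$

*The variance from below.* Let $U\ge0$ have positive mean and finite variance, and put $\kappa=\mathbb EU^2/\mathbb EU$. Cauchy–Schwarz gives $(\mathbb EU)^2\le\mathbb E\frac U{1+rU}\cdot\mathbb E[U(1+rU)]$, so

$$\mathbb E\frac1{1+rU}=1-r\,\mathbb E\frac U{1+rU}\le\exp\Big(-\frac{r\,\mathbb EU}{1+\kappa r}\Big).\tag{9}$$

Apply the product rule to the inverse variance, using (3). Take $q=1$ at attention steps, and use (9) with $U=\theta T$ at FFN steps. We obtain

$$\max(r_L,r'_L)\lesssim\exp\Big(-\theta c\sum_{\ell<L}\frac{r'_\ell}{1+\kappa r'_\ell}\Big).$$

If the series converges, its terms tend to zero. If it diverges, the right side tends to zero. In both cases $r'_\ell\to0$, so the denominators tend to $1$. Hence $e^{c'S_L}\lesssim\sigma_{x_L}^2$ for every $0<c'<\theta c$, and (8) gives

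$$\|J_L\|_2\lesssim(\sigma_{x_L}^2)^{B/c'}.\tag{10}$$

*The variance from above.* Put $C=c+(dw)^2$ and $Y_\ell=\sigma_{x_\ell}^2+C\ell/\epsilon$, with $\epsilon>0$. By (3),

$$\mathbb E[Y_{\ell+1}\mid\text{past}]\le Y_\ell+C(1+1/\epsilon)\le\Big(1+\frac{1+\epsilon}\ell\Big)Y_\ell.$$

The product rule gives $\sigma_{x_L}^2\lesssim L^{1+\epsilon}$. With (10), this proves $\|J_L\|_2\lesssim L^\gamma$ for every $\gamma>B/(\theta c)$.

Finally, under (5) we have $b=c\ge(dw)^2/2$ and $a\le0.62^2(dw)^2\le0.8c$. Thus $B\le0.9c<\theta c$, and we may take $\gamma<1$. $\blacksquare$

### A.3 Proof of Theorem 3.1

Linear growth of the mean variance and $r'_\ell\to0$ were proved in A.2. We follow a tangent plane, because a plane always contains a direction orthogonal to $u$.

Fix orthonormal $v_1,v_2$ in the range of $P$, whose dimension is $m\ge6$. Let $\Delta$ be the area spanned by $PJv_1$ and $PJv_2$, where $J$ is the Jacobian up to the current sub-layer. Then $\Delta\le\|J\|_2^2$.

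The next sub-layer acts on these vectors by $I+PWG$, where $G=Dg(u)D\mathrm{LN}(x)$. Condition on the past and on $G$. Choose an orthonormal basis $e_1,e_2$ of the current plane with $Ge_1\perp Ge_2$ and $|Ge_1|\ge|Ge_2|$. The images are $e_i^+=e_i+t_iZ_i$, where $t_i^2=w|Ge_i|^2$ and $Z_1,Z_2$ are independent standard Gaussians in the range of $P$.

Apply (6) to $Z_1$ in the orthogonal complement of $e_2^+$, where $e_1$ projects to a vector of length at most $1$. Then apply it to $Z_2$ in the complement of $e_1$. Both complements have dimension $m-1\ge5$, so

$$\mathbb E\,\mathrm{area}(e_1^+,e_2^+)^{-2}\le\frac{\mathbb E\,\mathrm{area}(e_1,e_2^+)^{-2}}{1+t_1^2}\le\frac1{1+t_1^2}.$$

At an FFN step, choose a unit vector $e\perp u$ in the plane before revealing $W_1$. Then $t_1^2\ge w|Ge|^2=r'_\ell U$, where $U=w|\mathcal F'(W_1u)\odot W_1e|^2$ has a fixed law with mean $b/d$ and finite variance. Apply the product rule to $\Delta^{-2}$, with $q=1$ at attention steps and (9) at FFN steps. Since $r'_\ell\to0$,

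$$\|J_L\|_2^4\ge\Delta_L^2\gtrsim\exp\big(bS_L/(2d)\big).$$

It remains to bound $S_L$ from below. Since $|\mathcal F|\le1$, each pair of consecutive sub-layers adds at most $C_0=d_{\rm ffn}w+(dw)^2$ to the conditional mean of the variance. The product rule with $q_\ell=1+C_0r'_\ell$ gives $1/r'_L\lesssim e^{C_0S_L}$. Therefore

$$e^{C_0S_{L+1}}-e^{C_0S_L}\ge C_0r'_Le^{C_0S_L}\gtrsim1.$$

Summing gives $e^{C_0S_L}\gtrsim L$, and hence $\|J_L\|_2\gtrsim L^{b/(8dC_0)}$. The constant $C_0$ does not depend on $\omega$, while $b\ge d_{\rm ffn}\,d\,w^2\omega^2/2$ because $\mathbb E\cos^2(\omega\xi)\ge1/2$. The exponent exceeds $K$ for large $\omega$. $\blacksquare$

## B Limitations

**Scope of the Model.** Like the original theorem, ours concerns the $d\times d$ Jacobian of one token under Gaussian weights. Normalization has unit gain and no stabilizing constant. Only the deterministic argument of Section 3 can apply to trained weights.

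**Constants.** In Theorem 2.3, $A$ depends on the confidence level and the input variance, though not on depth. Condition (5) is sufficient but not optimized, and for long contexts it requires smaller weights than common initializations use. Outside it, we prove only the polynomial bound in (iv).

**One-sided Growth.** We read the original "$\le\Theta(L)$" as an upper bound. Under (5), our proof gives $\|J_L\|_2=o(L)$, so a matching linear lower bound does not hold.
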